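# Counting the Relapses of a "Balanced" Trajectory on its Way from an Infeasible Point to an Optimal Linear Programming Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Freund's β-balanced trajectory leads from an infeasible point to an optimal solution of a linear program. We say that the trajectory has an *R-relapse* when its feasibility gap grows by the factor $R$, and we ask how many $R$-relapses one trajectory can have. For feasible programs in $n$ variables that satisfy Freund's standing assumptions, we determine the answer for every $R\ge 2$, up to a constant in the exponent. An $R$-relapse is possible if and only if $R<(n+1)/2$. In particular, the feasibility gap need not be monotone. For $2\le R<(n+1)/2$, the worst-case number of non-overlapping $R$-relapses lies between $2^{n/(3R)-4}$ and $2^{Cn/R}$, where $C$ is an absolute constant. The upper bound rests on a dimension-free estimate that also applies to the ordinary central path. Wherever the ratio of the primal optimality gap to the barrier parameter is at most $K$, it is within $\delta$ of an integer, except during $2^{O(K)}(1+\ln(1/\delta))$ halvings of that gap.

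**Key Words:** Linear program, interior-point algorithm, balanced trajectory, feasibility gap, central path.

**Running Header:** Relapses of a Balanced Trajectory

## 1. Introduction

The subject of this paper is the loss of feasibility along a trajectory that is designed to attain it. Freund [8] associated with a linear program and a balancing constant $\beta>0$ a curve $x(B)$ of infeasible points, parameterized by a lower bound $B$ on the optimal value $z^*$. At each point of the curve, the excess of the objective over $z^*$ is at most $\beta$ times the feasibility gap $\xi^Tx(B)$. As $B$ increases to $z^*$, the feasibility gap tends to zero.

Among the open questions of [8] is whether this gap decreases monotonically. It does not, and this raises a question that seems not to have been asked. A user who follows the curve may see the gap become $R$ times larger than it was before. *How many times can this happen on one trajectory, and how does the number depend on $R$?*

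The question is particular to Freund's curve. In the self-dual method of Ye, Todd and Mizuno [14], and on the surface of centers of Mizuno, Todd and Ye [11], the residuals are prescribed through parameters of the path. On the balanced trajectory only the lower bound is prescribed, and a potential function chooses the residual. For monotonicity of objective values in feasible methods, see Mizuno, Todd and Tunçel [10].

The closest earlier work concerns the shape of the ordinary central path. Vavasis and Ye [13] showed that its coordinates are monotone up to a factor $n$. Dedieu, Malajovich and Shub [5] and De Loera, Sturmfels and Vinzant [6] bounded its turning by degree arguments. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths with $2^{\Omega(n)}$ turns. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that every central path can be traversed in $2^{O(n)}$ steps. They did so by cutting it into "polarized" segments, on which each coordinate is roughly constant or roughly proportional to the barrier parameter. All of these upper bounds grow with $n$. For our problem a degree argument gives $2^{O(n)}$ relapses, however large the relapses are required to be.

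We show that the correct order is $2^{\Theta(n/R)}$ for $2\le R<(n+1)/2$, and that no relapse reaches the factor $(n+1)/2$. Thus the number of relapses by a factor $n/100$ is bounded by an absolute constant, and the worst-case number is polynomial in $n$ exactly when $R=\Omega(n/\ln n)$. Here the program is assumed to be feasible and to satisfy the assumptions of [8], which are recalled below. The lower bound uses the polyhedron of [1], together with the device of repeating a constraint [7]. The upper bound requires an estimate in which the dimension does not appear at all (Theorem 4.2). To our knowledge this estimate is also new for the central path (Corollary 4.1).

Section 2 fixes the notation and assumptions. Section 3 determines the largest size of a relapse. Section 4 states the main result and proves its upper bound, and Section 5 proves its lower bound. Section 6 proves the dimension-free estimate used in Section 4. Section 7 comments on the iterates of Freund's algorithm, and Section 8 lists open questions.

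## 2. Notation, Standard Form, and Assumptions

**Notation.** For $r>0$ put $\psi(r)=r+1/r-2\ge0$. When two parameter values $B<B'$ (or $g<g'$) are under discussion, a prime marks quantities evaluated at the second. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

**The problem.** As in Anstreicher [3] and in [8], we consider

$$\text{LP:}\qquad z^*=\min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\},\qquad x\in \mathbb R^n .$$

Fix $\beta>0$, and put $f=c-\beta\xi$ and $q=n+1$. Throughout, we make the assumptions of [8] and also assume feasibility:

- **A(i)** We are given $x^0>0$ with $Ax^0=b$, $\xi^Tx^0>0$, and $B^0:=f^Tx^0<z^*$.
- **A(ii)** No $d\ge0$, $d\ne0$ satisfies $Ad=0$, $\xi^Td=0$, $c^Td\le0$.
- **A(iii)** $b\neq0$, and the rows of $A$ together with $\xi^T$ and $c^T$ are linearly independent. In particular $n\ge3$.
- **A(iv)** LP is feasible. We denote an optimal solution by $x^*$.

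**The β-trajectory.** For $B\in[B^0,z^*)$, the point $x(B)$ solves

$$PR_B:\qquad \min\Big\{F(x)=q\ln\xi^Tx-\sum_j\ln x_j:\ Ax=b,\ f^Tx=B,\ x>0\Big\}.$$

By Propositions 3.1–3.3 of [8], $\xi^Tx>0$ on this feasible set, and the minimizer exists and is unique. The map $w=(z,y)=(x,1)/\xi^Tx$ carries $PR_B$ to the analytic center problem

$$TR_B:\qquad \min\Big\{-\sum_{j=1}^q\ln w_j:\ Az=by,\ f^Tz=By,\ \xi^Tz=1,\ w>0\Big\}.$$

Write $w(B)$ for its solution, and $\varepsilon(B)=\xi^Tx(B)=1/y(B)$ for the feasibility gap. The objective of $TR_B$ has a positive definite Hessian, and its constraint matrix has full row rank. Hence $w(B)$ is smooth in $B$, and any stationary point of $PR_B$ equals $x(B)$.

**Specifying examples.** On an affine space that misses the origin, every affine function is the restriction of a linear form. We may therefore specify $\xi^Tx$ and $f^Tx$ as affine functions. The trajectory and $z^*$ depend on $c$ and $\beta$ only through $f$. Each example thus works for every $\beta>0$, with $c=f+\beta\xi$.

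## 3. Relapses of the β-Trajectory, and the Size of a Relapse

An *$R$-relapse* is an interval $[B,B']\subset[B^0,z^*)$ with $\varepsilon(B')\ge R\,\varepsilon(B)$. Let $N(n,R)$ be the supremum of the number of $R$-relapses with disjoint interiors, over all instances in $n$ variables satisfying A(i)–A(iv).

We begin with analogues of the familiar two-point identities for the central path.

**Proposition 3.1 (Comparing Two Points).** *There is a function $\theta(B)>0$ such that the vector $s(B)$ with entries $s_j(B)=1/(\theta(B)w_j(B))$ satisfies*

$$s(B)^T(x,1)=q\,\xi^Tx/\theta(B)+f^Tx-B\qquad\text{whenever }Ax=b. \tag{3.1}$$

*For $B<B'$, the ratios $r_j=w_j'/w_j$ satisfy*

$$\sum_j r_j=q+\theta y'(B'-B),\qquad \sum_j 1/r_j=q-\theta'y(B'-B), \tag{3.2}$$

$$\sum_j\psi(r_j)=(\theta y'-\theta'y)(B'-B). \tag{3.3}$$

*Consequently*

$$y'>y/q,\qquad \theta'y(B'-B)<q,\qquad \theta'/\theta\le y'/y,\qquad \theta y'(B'-B)\ge\psi(y'/y). \tag{3.4}$$

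**Proof:** The optimality conditions of $TR_B$ give numbers $\lambda,\theta$ with

$$\sum_j w_j/w_j(B)=\lambda\,\xi^Tz+\theta(f^Tz-By)$$

for all $w=(z,y)$ with $Az=by$. Taking $w=w(B)$ gives $\lambda=q$. Taking $w=(x^*,1)$ gives $\theta(z^*-B)>0$, so $\theta>0$. This proves (3.1).

Taking $w=w(B')$ gives the first identity of (3.2), and exchanging $B$ and $B'$ gives the second. Their sum is (3.3). Since $r_q=y'/y$, the first two inequalities of (3.4) follow from the second identity of (3.2). The last two follow from (3.3). ■

**Theorem 3.1 (Size of a Relapse).** *Under A(i)–A(iv), $\varepsilon(B')<\frac{n+1}{2}\,\varepsilon(B)$ whenever $B<B'$. For every $n\ge3$, no smaller constant is valid.*

**Proof:** Put $R=y/y'$, $\Theta=\theta/\theta'$, and $D=\theta'y(B'-B)$. Since $q\ge4$, we may assume $R\ge2$. The left side of (3.3) is then positive. The right side is $D(\Theta-R)/R$, so $\Theta>R$.

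By (3.1), $(s-s')^T(x^*,1)=B'-B>0$. Hence $s_j>s'_j$ for some $j$, which means $r_j>\Theta$. Therefore

$$D(\Theta-R)/R\ \ge\ \psi(r_j)\ >\ \Theta-2\ \ge\ \Theta-R,$$

and so $D>R$. The second identity of (3.2) now gives $q>R+D>2R$.

For sharpness, let $T$ be large and $\eta=T^{-2}$. Let $Ax=b$ describe the points $x=(v,u,u+\eta,\dots,u+\eta)$, and put

$$\xi^Tx=1+u-\eta v,\qquad f^Tx=u+v .$$

Then $z^*=T^2$, and the assumptions hold with $B^0=1/T$. Clearly $\varepsilon(1/T)\le1+1/T$.

At $B=T$, eliminate $v=T-u$. As $T\to\infty$, the derivative $dF/du$ converges, locally uniformly on $(0,\infty)$, to $q/(1+u)-(n-1)/u$. This limit changes sign at $u=(n-1)/2$. So the stationary value of $u$ tends to $(n-1)/2$, and $\varepsilon(T)\to(n+1)/2$. ■

Theorem 3.1 answers the monotonicity question of [8] in the negative, already for $n=3$.

## 4. The Number of Relapses

Our main result is the following.

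**Theorem 4.1 (Number of Relapses).** *Let $n\ge3$ and $R\ge2$. If $R\ge(n+1)/2$, then $N(n,R)=0$. Otherwise*

$$\max\{1,\,2^{\,n/(3R)-4}\}\ \le\ N(n,R)\ \le\ 2^{\,Cn/R}.$$

The next theorem is the tool for the upper bound. An *octave* is an interval $[2^\nu,2^{\nu+1}]$ with $\nu$ an integer.

**Theorem 4.2 (A Dimension-Free Estimate).** *Let $K\ge2$ and $J\subset(0,\infty)$. For $g\in J$, let $w(g)$ be a positive vector of some fixed dimension, with last coordinate $y(g)$, and let $0<k(g)\le K$. Suppose that for all $g<g'$ in $J$,*

$$\sum_j\psi(w_j'/w_j)=(g'-g)\Big(\frac{k\,y'}{g\,y}-\frac{k'\,y}{g'\,y'}\Big), \tag{4.1a}$$

$$y'\ge y/K. \tag{4.1b}$$

*For $0<\delta\le1$, call an octave $\delta$-active if it contains points $g\le g'$ of $J$ with $\frac12\le y'/y\le2$ and*

$$|\ln(y'/y)|\ge\delta\qquad\text{or}\qquad \operatorname{dist}(k,\mathbb Z)\ge\delta .$$

*Then at most $2^{CK}(1+\ln(1/\delta))$ octaves are $\delta$-active.*

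**Corollary 4.1 (The Ordinary Central Path).** *Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$, with strictly feasible primal and dual and a nonconstant objective. Let $x^\mu$ minimize $c^Tx-\mu\sum_j\ln x_j$ over the feasible set, and let $g=c^Tx^\mu-z^*$. For $K\ge2$ and $0<\delta\le\frac12$, the values of $g$ at which*

$$g/\mu\le K\qquad\text{and}\qquad\operatorname{dist}(g/\mu,\mathbb Z)\ge\delta$$

*meet at most $2^{CK}(1+\ln(1/\delta))$ octaves. For $\delta=\frac12$ and every even integer $K\ge4$, there are programs for which they meet at least $2^{K/2-2}$ octaves.*

Theorem 4.2 is proved in Section 6, and both lower bounds are proved in Section 5. We prove the two upper bounds here.

**Proof of the upper bound in Corollary 4.1:** Optimality gives $\sum_j(x_j/x_j^\mu-1)=c^T(x-x^\mu)/\mu$ whenever $Ax=b$. Applying this in both directions to two central points gives

$$\sum_j\psi(x_j^{\mu'}/x_j^{\mu})=(g'-g)(1/\mu-1/\mu').$$

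Since $g$ is strictly increasing in $\mu$, Theorem 4.2 applies with $w=(x^\mu,1)$, $k=g/\mu$, and $J=\{g:k\le K\}$. ■

For Theorem 4.1, suppose first that $12\le R<q/2$. Put

$$P=R/2\ge6,\qquad \kappa=q/P>4 .$$

Take a finite family of $R$-relapses with disjoint interiors, numbered from left to right. Let $a_i$ be the left end of the $i$th. Let $p_i$ be the first later point with $\varepsilon(p_i)=R\varepsilon(a_i)$, and let $t_i$ be the last point before $p_i$ with $\varepsilon(t_i)=P\varepsilon(a_i)$. Then $a_i<t_i<p_i\le a_{i+1}$, and

$$y(t_i)/2=y(p_i)\le y(B)\le y(t_i)=y(a_i)/P\qquad\text{for }B\in[t_i,p_i].$$

Applying (3.4) with left point $a_i$ gives

$$\theta(B)y(B)(B-a_i)<\kappa,\qquad y(B')>y(B)/\kappa\qquad\text{for }B\in[t_i,p_i],\ B'>B. \tag{4.2}$$

We bound two special kinds of subfamily, and then reduce the general case to them.

**Proposition 4.1 (Relapses with a Common Reference Point).** *Let $X$ be a subfamily. Suppose that some real number $\tilde B$ satisfies*

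$$0<\theta(B)y(B)(B-\tilde B)\le2\kappa\qquad\text{for all }B\in[t_i,p_i],\ i\in X.$$

*Then $|X|\le M$, where $M=2^{O(\kappa)}$ is an integer depending only on $\kappa$.*

**Proof:** Put $g=B-\tilde B$, $k=\theta yg$, and $K=2\kappa$. Let $J$ be the union of the intervals $[t_i,p_i]-\tilde B$ for $i\in X$. Then (4.1a) is (3.3), and (4.1b) follows from (4.2).

At the ends $g<g'$ of one of these intervals, (4.1a) gives $\frac12=\psi(\frac12)\le(g'/g-1)K/2$. So $g'/g\ge1+1/K$, and an octave meets at most $K+2$ of the intervals.

Cut the intervals at the powers of two. Let $\eta_\nu\le\ln2$ be the largest absolute change of $\ln y$ between the ends of a piece lying in the $\nu$th octave. That octave is $\delta$-active whenever $\delta\le\eta_\nu$. Since $\ln y$ changes by $\ln2$ across each interval, Theorem 4.2 gives

$$|X|\ln2\le(K+2)\sum_\nu\eta_\nu\le(K+2)\,2^{CK}\int_0^1(1+\ln(1/\delta))\,d\delta=2^{O(\kappa)}.\quad■$$

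**Proposition 4.2 (Separated Relapses).** *Suppose that for all $i<l$ in a subfamily $X$,*

$$\varepsilon(t_l)\le\varepsilon(t_i)/\kappa,\qquad t_l-a_l\le a_l-t_i. \tag{4.3}$$

*Then $|X|\le2^{18\kappa}$.*

**Proof:** Write $\hat x(B)=(x(B),1)=w(B)/y(B)$, and define

$$S_i=\{j:s_j(a_i)>s_j(t_i)/6\},\qquad Z_i=\{j:\hat x_j(a_i)>\hat x_j(t_i)/6\}.$$

By (3.4), $\theta(t_i)/\theta(a_i)\le1/P$. Thus (3.2) and (4.2) give

$$\sum_j\frac{\hat x_j(a_i)}{\hat x_j(t_i)}<\frac qP=\kappa,\qquad
\sum_j\frac{s_j(a_i)}{s_j(t_i)}=q\frac{\theta(t_i)}{\theta(a_i)}+\theta(t_i)y(t_i)(t_i-a_i)<2\kappa .$$

Hence $|S_i|+|Z_i|\le18\kappa$. The product $s_j\hat x_j=1/(\theta y)$ grows by a factor of at least $P^2\ge36$ from $a_i$ to $t_i$. So $S_i\cap Z_i=\emptyset$.

Let $i<l$ be in $X$. By (3.1),

$$H(B,B'):=s(B)^T\hat x(B')=q\,\varepsilon(B')/\theta(B)+B'-B .$$

By (4.3), $y(a_l)/y(t_i)\ge P\kappa=q$. The last inequality of (3.4) and Proposition A.1 give

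$$\frac{q\,\varepsilon(a_l)}{\theta(t_i)}\le2(a_l-t_i),\qquad
\frac{q\,\varepsilon(t_l)}{\theta(a_i)}\le\frac{P\,\varepsilon(t_i)}{\theta(a_i)}\le2(t_i-a_i).$$

Together with (4.3), these show that $H(t_i,a_l)$ and $H(a_i,t_l)$ are each at most $3(a_l-a_i)$. If $S_i\cap Z_l$ were empty, a term-by-term comparison would give

$$H(a_i,a_l)\le\tfrac16\big(H(t_i,a_l)+H(a_i,t_l)\big)\le a_l-a_i,$$

contrary to the formula for $H$. So $S_i\cap Z_l\ne\emptyset$, and Proposition A.2 applies. ■

**Proof of the upper bound in Theorem 4.1:** The case $R\ge q/2$ follows from Theorem 3.1. For $12\le R<q/2$, we thin the family in three stages.

First consider the intervals $I_i=[2a_i-t_i,\,t_i]$. Suppose $\tilde B\in I_i$ and $\tilde B<a_i$. Then $B-\tilde B\le2(B-a_i)$ on $[t_i,p_i]$, so by (4.2) the hypothesis of Proposition 4.1 holds for $i$. Also, at most one of the intervals $[a_i,t_i]$ contains $\tilde B$. Hence no point lies in more than $M+1$ of the $I_i$. Greedy coloring, in order of left endpoints, splits the $I_i$ into $M+1$ classes of pairwise disjoint intervals. Keep the largest class. It satisfies the second condition of (4.3).

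Next call $\lfloor\log_2\varepsilon(t_i)\rfloor$ the height of relapse $i$. Among the relapses of a given height, let $i_0$ be the first. On their intervals $[t_i,p_i]$ we have $y(B)<2y(a_{i_0})/P$. So by (3.4), Proposition 4.1 applies to them with $\tilde B=a_{i_0}$. Each height therefore occurs at most $M$ times. Keep one relapse of each height.

Finally, keep the most frequent residue class of heights modulo $L=\lceil\log_2\kappa\rceil+1$. Any two remaining values $\varepsilon(t_i)$ differ by a factor greater than $\kappa$, and by (4.2) the later one is the smaller. Now (4.3) holds. The original family therefore had at most

$$(M+1)\,M\,L\,2^{18\kappa}=2^{O(n/R)}$$

members.

For $2\le R<12$, a bound of $2^{O(n)}$ suffices. Introduce the reciprocals $1/w_j$ as variables. The optimality conditions of $TR_B$, together with their derivatives in $B$, are then quadratic equations in $O(n)$ variables, and they determine $w$ and $dw/dB$ uniquely. Impose $w>0$, $B^0<B<z^*$, and $dy/dB<0$, writing each inequality $\phi>0$ as $\phi\zeta^2=1$ with a new variable $\zeta$.

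By Proposition A.3, the resulting variety has $2^{O(n)}$ connected components. So its projection $\{B\in(B^0,z^*):d\varepsilon/dB>0\}$ is a union of $2^{O(n)}$ intervals. On each of them $\ln\varepsilon$ rises by at most $\ln q$, while each relapse accounts for a rise of at least $\ln2$. ■

## 5. Linear Programs with Many Relapses

We place a central path inside a β-trajectory, in such a way that the feasibility gap records the ratio $g/\mu$ of Corollary 4.1. The polyhedron is a homogeneous version of the one in [1], with one inequality repeated.

Let $d,h\ge1$ be integers, let $n=3d+h+2$, and let $T$ be large. In variables $u_0,v_0,\dots,u_d,v_d$, let $x_1,\dots,x_{n-1}$ be the linear forms

$$u_i-u_{i+1},\qquad v_i-u_{i+1},\qquad T^{-2^{d-1-i}}(u_i+v_i)-v_{i+1}\qquad(0\le i<d), \tag{5.1}$$

followed by $v_d$ and by $h$ copies of $u_d$. Let $x_n=1$, and let $Ax=b$ describe the resulting affine space. For small $\eta>0$ put

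$$\xi^Tx=1+v_0-\eta u_0,\qquad f^Tx=u_0 .$$

The forms determine the $u_i$ and $v_i$. When the forms are nonnegative, all of these variables are nonnegative, and they all vanish if $u_0=v_0=0$. It follows that A(ii)–A(iv) hold, with $z^*=1/\eta$.

For $\tau>0$, let $V(\tau)$ be the maximum of $\sum_{j<n}\ln x_j$ subject to $(u_0,v_0)=(\tau,1)$. This is an analytic center problem on a polytope, and $V$ is smooth. Put $k(\tau)=\tau\,dV/d\tau$.

**Proposition 5.1 (The Trajectory of the Example).** *Suppose $0<k(\tau)<n-1$, and define $B\in(0,z^*)$ by*

$$\frac{B}{1-\eta B}=\tau\,\frac{n-1-k(\tau)}{k(\tau)+2}. \tag{5.2}$$

*Then $\varepsilon(B)=q(1-\eta B)/(k(\tau)+2)$.*

**Proof:** By homogeneity, the minimum of $F$ with $u_0=B$ and $v_0$ fixed is

$$q\ln(1-\eta B+v_0)-(n-1)\ln v_0-V(B/v_0).$$

This is stationary in $v_0$ when $qv_0/(1-\eta B+v_0)=n-1-k(B/v_0)$. By (5.2), that equation holds at $v_0=B/\tau$. A stationary point of $PR_B$ is $x(B)$, and so $\varepsilon(B)=1-\eta B+B/\tau$, which is the stated value. ■

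**Proposition 5.2 (Oscillation of $k$).** *For large $T$ there are $\tau_1,\dots,\tau_{2^d}$ with $\tau_{l+1}\ge T\tau_l$ and $0<k(\tau_l)\le n-2$, such that*

$$k(\tau_l)\ge d+h-\tfrac12\quad(l\text{ odd}),\qquad k(\tau_l)\le2d+\tfrac32\quad(l\text{ even}).$$

**Proof:** Following [1], write $\tau=T^\sigma$ and define $U_0=\sigma$, $W_0=0$, and

$$U_{i+1}=\min(U_i,W_i),\qquad W_{i+1}=\max(U_i,W_i)-2^{d-1-i}.$$

By induction, every feasible point has $u_i\le2^iT^{U_i}$ and $v_i\le2^iT^{W_i}$. So the three forms (5.1) are at most $2^{i+1}$ times $T^{U_i}$, $T^{W_i}$, and $T^{W_{i+1}}$, respectively. At the point $u_i=2^{-i}T^{U_i}$, $v_i=2^{-i}T^{W_i}$, they are at least $2^{-i-1}$ times these values. Therefore $V(T^\sigma)-\Phi(\sigma)\ln T$ is bounded independently of $T$ and $\sigma$, where

$$\Phi=\sum_{i<d}(U_i+W_i+W_{i+1})+W_d+hU_d .$$

Each sum $U_i+W_i$ has slope 1 in $\sigma$. The differences $D_i=U_i-W_i$ obey the tent map $D_{i+1}=2^{d-1-i}-|D_i|$. Divide $[-2^d,2^d]$ into $2^d$ intervals of length 2. On each of them, every $D_i$ is affine with slope $\pm1$, so $U_i$ and $W_i$ have slopes 0 and 1 in some order. The slope of $D_d$ alternates, starting with $+1$.

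The slope of $\Phi$ thus lies in $[d+h,\,2d+h-1]$ on the odd intervals, and in $[d+2,\,2d+1]$ on the even ones. Apply the mean value theorem to $V(T^\sigma)/\ln T$, whose derivative is $k(T^\sigma)$, on the middle half of each interval. For large $T$, this gives a point at which $k$ is within $\frac12$ of the slope of $\Phi$. ■

**Proof of the lower bound in Theorem 4.1:** Theorem 3.1 gives $N(n,R)\ge1$. Put $d=\lfloor n/(3R)\rfloor-2$. If $d<1$, nothing more is needed. Otherwise put $h=n-3d-2\ge1$, and fix $T>n^2$ large enough for Proposition 5.2.

The factor multiplying $\tau_l$ in (5.2) lies in $[1/n,n]$, so the corresponding values $B_l$ increase with $l$. Take $B^0=B_1$ and $x^0=x(B_1)$. By Proposition 5.1, for odd $l$,

$$\lim_{\eta\to0}\frac{\varepsilon(B_{l+1})}{\varepsilon(B_l)}\ \ge\ \frac{d+h+3/2}{2d+7/2}\ >\ \frac{n-2d-1}{2d+4}\ \ge\ R .$$

The last step uses $2d+4\le2n/(3R)\le n/3$. For small $\eta$ we obtain $2^{d-1}\ge2^{n/(3R)-4}$ disjoint relapses. ■

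**Proof of the lower bound in Corollary 4.1:** Take $d=K/2-1$ and $h=d+3$, and minimize $u_0$ subject to $x\ge0$ and $v_0=1$. The optimal value is 0. When $k(\tau)>0$, the maximizer defining $V(\tau)$ is the central point with $g=\tau$ and $g/\mu=k(\tau)$. For each odd $l$, the function $k$ takes the value $K-\frac12$ on $[\tau_l,\tau_{l+1}]$. These $2^{d-1}$ points lie in different octaves. ■

The data of these examples have bit size exponential in $d$, so they are consistent with the polynomial-time bound of [8].

## 6. Analysis of Equations (4.1a–b)

This section proves Theorem 4.2. The idea is that $k$ counts the coordinates that keep pace with $gy$, in the spirit of the polarized segments of [2]. Each such coordinate contributes a matrix of rank one. Many active octaves force a large rank on every scale, whereas only $O(K)$ coordinates can keep pace at any one time.

For $g<g'$ in $J$, write $r_j=w_j'/w_j$, $r=y'/y$, and $\rho=g'y'/(gy)>r$. Then (4.1a) reads

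$$\sum_j\psi(r_j)=k\rho+k'/\rho-kr-k'/r\ \le\ K\rho. \tag{6.1}$$

Take any nonempty finite list of $\delta$-active octaves, in increasing order, and keep one in every $\lceil\log_28K\rceil+1$. We obtain witnessing pairs $g_i\le g_i^+$, for $i=1,\dots,m$, with $g_{i+1}\ge8Kg_i^+$. It suffices to bound $m$.

Within a pair, $\frac12\le\rho\le4$. For $g$ in pair $i$ and $g'$ in pair $l>i$, (4.1b) gives

$$g'/g\ge8^{l-i},\qquad\rho\ge8^{l-i}. \tag{6.2}$$

To each coordinate $j$ attach two functions of $g$, namely $w_j/(gy)$ and $1/(w_jgy)$. Let $\mathcal U$ be the family of all these functions, counted with multiplicity. Their ratios $u(g')/u(g)$ are the numbers $r_j^{\pm1}/\rho$. So (6.1) gives

$$\sum_{u\in U}u(g')/u(g)\le K+2|U|/\rho\qquad\text{for every }U\subset\mathcal U. \tag{6.3}$$

Within a pair, (6.1) also gives $r_j^{\pm1}\le5K$. Hence, with $Q=20K$,

$$u(g')\le Q\,u(g)\qquad\text{for any }g\text{ in pair }i\text{ and any }g'\text{ in pair }l\ge i. \tag{6.4}$$

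Set

$$\Lambda=100Km/\delta^2,\qquad \Gamma=\Lambda^8,\qquad d_0=\lceil4\log_2\Gamma\rceil .$$

The *level* of $u$ at index $i$ is $\lfloor\log_\Gamma u(g_i)\rfloor$. For each $u$ and each level $\nu$ that it attains, define a *run*, labeled $(u,\nu)$. It is the interval of indices from the first at which the level of $u$ is $\nu$ to the last at which it is at least $\nu-1$. By (6.4),

$$\Gamma^{\nu-2}<u(g)<\Gamma^{\nu+2}\qquad\text{at both points of every pair in this run.} \tag{6.5}$$

In particular, an index lies in at most four runs of a given $u$. Let $n_d$ be the number of labeled runs whose endpoints differ by at least $d$.

**Proposition 6.1 (Upper Bound on Runs).** *For each $i$, fewer than $4K$ functions have a run containing $[i,i+d_0]$. Consequently $\sum_{d\ge d_0}n_d\le16Km$.*

**Proof:** Suppose the set $U$ of these functions has $|U|\ge4K$. By (6.2) and (6.3), the arithmetic mean over $U$ of $u(g_{l+1})/u(g_l)$ is at most $\frac12$ for each $l$. The same then holds for the geometric mean. So the geometric mean of $u(g_{i+d_0})/u(g_i)$ is at most $2^{-d_0}\le\Gamma^{-4}$, which contradicts (6.5).

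The sum $\sum_{d\ge d_0}n_d$ counts the incidences between runs and the intervals $[i,i+d_0]$ that they contain. Each $i$ contributes at most $16K$. ■

**Proposition 6.2 (Lower Bound on Runs).** *For $d_0\le d\le m$, we have $1+n_d\ge m/(35d)$.*

**Proof:** Let $X=\{1,1+d,1+2d,\dots\}\cap[1,m]$, so that $|X|\ge m/d$. We construct a nearly triangular matrix, indexed by $X$, of rank at most $1+n_d$.

For $i\in X$, let $I(u,i)$ be the run labeled by $u$ and its level at $i$. This run contains $i$. Put

$$U_i=\{u:\ i+d\in I(u,i)\}.$$

By Proposition 6.1, $|U_i|<4K$. Moreover, $U_i$ does not contain both functions of one coordinate. Their product $(gy)^{-2}$ falls by a factor of at least $64^d>\Gamma^8$ from $g_i$ to $g_{i+d}$, which (6.5) would not allow.

*The diagonal.* For $\alpha,\omega\in\{g_i,g_i^+\}$, define

$$E_i(\alpha,\omega)=k(\alpha)-\sum_{u\in U_i}u(\omega)/u(\alpha).$$

We claim that some choice $(\alpha_i,\omega_i)$ has $|E_i(\alpha_i,\omega_i)|\ge\delta^2/7$. Write $g=g_i$ and $g'=g_i^+$. If $\operatorname{dist}(k,\mathbb Z)\ge\delta$, we use $E_i(g,g)=k-|U_i|$. Otherwise $|\ln r|\ge\delta$, and (6.1) gives

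$$\rho E_i(g,g')+\rho^{-1}E_i(g',g)-rE_i(g,g)-r^{-1}E_i(g',g')={\sum_j}^{*}\,\psi(r_j)+|U_i|\,\psi(r).$$

Here the starred sum is over the coordinates with no function in $U_i$. If $U_i$ is empty, these include the coordinate $y$. So in every case the right side is at least $\psi(r)\ge\delta^2$. The four coefficients on the left have absolute sum less than 7, which proves the claim.

*The matrix.* For $i,l\in X$, put

$$E_{il}=k(\alpha_i)-\sum_{u\in U_i:\ l\in I(u,i)}u(\omega_l)/u(\alpha_i).$$

The first term has rank one. A run $I$ of a function $u$ contributes the product of the row factor $\mathbf 1[u\in U_i,\ I(u,i)=I]/u(\alpha_i)$ and the column factor $\mathbf 1[l\in I]\,u(\omega_l)$. This contribution is zero unless $I$ is counted by $n_d$. Thus $\operatorname{rank}E\le1+n_d$.

By the claim, $|E_{ii}|\ge1/\Lambda$. By (6.5), every entry has $|E_{il}|\le5K\Gamma^4$.

*Above the diagonal.* Let $i<l$ be in $X$, and put $g=\alpha_i$ and $g'=\omega_l$. If $l\in I(u,i)$, then $u\in U_i$, because $l\ge i+d$. So a function absent from the sum defining $E_{il}$ has dropped at least two levels from $i$ to $l$. By (6.4), such a function satisfies

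$$u(g')/u(g)\le Q^2/\Gamma. \tag{6.6}$$

Let $Y$ be the set of coordinates with both functions absent. Each of the other coordinates, fewer than $4K$ in number, has exactly one function present. With the sign of the exponent chosen accordingly,

$$E_{il}=\Big(k-\frac1\rho\sum_j\psi(r_j)\Big)+\sum_{j\notin Y}\frac{\psi(r_j)-r_j^{\pm1}}{\rho}+\frac1\rho\sum_{j\in Y}\psi(r_j).$$

By (6.1), (4.1b) and (6.2), the first term lies between $0$ and $Kg/g'+K^2/\rho\le2K^2/\Gamma$. Each summand of the second term is $(r_j^{\mp1}-2)/\rho$. By (6.6) and (6.2), that term is at most $4KQ^2/\Gamma$ in absolute value.

The third term must be bounded without reference to $|Y|$. Split $[g,g']$ at $g_{\lfloor(i+l)/2\rfloor}$. Then $\rho=\rho_1\rho_2$, with $\rho_1,\rho_2\ge\Gamma$ by (6.2). Let $\psi_{1j}$ and $\psi_{2j}$ be the values of $\psi$ at the ratios of $w_j$ over the two parts. For $j\in Y$, (6.6) gives $\psi(r_j)\le\rho Q^2/\Gamma$. Combining this with Proposition A.1, and bounding a minimum by a geometric mean, we get

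$$\psi(r_j)\le2\psi_{1j}+2\psi_{2j}+\sqrt{\psi_{1j}\psi_{2j}\,\rho Q^2/\Gamma}.$$

Sum over $j\in Y$, using the Cauchy–Schwarz inequality and (6.1) on each part. This shows that the third term is at most $4K/\Gamma+KQ/\sqrt\Gamma$. Altogether,

$$|E_{il}|\le21K^2/\Lambda^4\qquad(i<l).$$

*The rank.* Let $E^-$ be the lower triangular part of $E$, including the diagonal. In the operator norm, the estimates above give

$$\|E-E^-\|\le\Lambda^{-2},\qquad\|E^-\|\le\Lambda^{33},\qquad|\det E^-|\ge\Lambda^{-|X|}.$$

Let $p=\operatorname{rank}E$. All but the largest $p$ singular values of $E^-$ are at most $\Lambda^{-2}$. Hence $-|X|\le33p-2(|X|-p)$, that is, $p\ge|X|/35$. ■

**Proof of Theorem 4.2:** If $m\ge d_0$, sum Proposition 6.2 over $d=d_0,\dots,m$ and apply Proposition 6.1. This gives

$$\frac m{35}\ln\frac m{d_0}\le m+16Km .$$

So in every case

$$m\le d_0\exp(35+560K)\le2^{O(K)}\big(\ln m+1+\ln(1/\delta)\big).$$

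If $\ln m\le1+\ln(1/\delta)$, this is the required bound. Otherwise $m\le2^{O(K)}\ln m$, and so $m\le2^{O(K)}$. The initial thinning cost only a factor $O(\ln K)$. ■

## 7. Comments on the Iterates of Freund's Algorithm

The relapses are visible in the iterates as well as on the curve. Run Algorithm 1 of [8] with $\gamma=1/9$, from a $\gamma$-approximate center. We claim that its iterates $(x^i,B^i)$ satisfy

$$\tfrac7{12}\le\xi^Tx^i/\varepsilon(B)\le\tfrac32\qquad\text{for all }B\in[B^i,B^{i+1}]. \tag{7.1}$$

Let $\ell(\Delta)$ be the scaled length of the Newton step from $w^i$ for $TR_{B^i+\Delta}$. By Section 6 of [8], $\ell(\Delta)^2-\frac19$ has the sign of a polynomial of degree at most two, and it is negative at $\Delta=0$. It is positive for large $\Delta$, because $f^Tz/y$ is bounded within scaled distance $\frac13$ of $w^i$. Its only positive root is therefore $B^{i+1}-B^i$.

So for each $B$ in (7.1), the step has length at most $\frac13$. By the proof of Theorem 4.1 of [8], it produces a feasible point $w$ of $TR_B$ and a vector $\sigma$ in the row space of the constraints, with $\sum_j(1-\sigma_jw_j)^2\le\gamma^2$.

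Put $r_j=w_j(B)/w_j$ and $D=(\sum_j(r_j-1)^2)^{1/2}$. Both $\sigma$ and the vector $(1/w_j(B))_j$ are orthogonal to $w(B)-w$. Hence

$$\frac{D^2}{1+D}\le\sum_j\psi(r_j)=\sum_j(1-\sigma_jw_j)(r_j-1)\le\gamma D,$$

and $D\le\frac18$. Thus $y(B)/y^i$ lies between $\frac23\cdot\frac78$ and $\frac43\cdot\frac98$, which is (7.1).

The two constants in (7.1) have ratio less than 3, and $B^i\to z^*$ by Theorem 5.1 of [8]. For $R\ge6$, the worst-case number of non-overlapping $R$-fold increases in the sequence $\xi^Tx^i$ therefore lies between $N(n,3R)$ and $N(n,R/3)$.

## 8. Open Questions

**The Constant in the Exponent.** The constants in the two bounds of Theorem 4.1 are far apart, and we have not tried to optimize them. Does $(R/n)\log_2N(n,R)$ converge when $R$ and $n/R$ both tend to infinity?

**Large Ratios on the Central Path.** For fixed $K$, Corollary 4.1 bounds the nonintegral behavior of $g/\mu$ below $K$ independently of the data. Can this be turned into an iteration bound of $2^{O(K)}$, free of $n$, for traversing a segment of the central path on which $g/\mu\le K$?

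**Other Cones.** The identities (3.2) have direct analogues for logarithmically homogeneous barriers, but Section 6 uses the individual coordinates of the orthant. We do not know how many relapses the balanced trajectory of a semidefinite program can have.

## Appendix

**Proposition A.1.** *For $r>0$, $\psi(r)=\psi(1/r)\ge(\ln r)^2$. For $r\ge4$, $\psi(r)\ge r/2$. For $r,t>0$,*

$$\psi(rt)\le2\psi(r)+2\psi(t)+\psi(r)\psi(t).$$

**Proof:** We have $\psi(r)=4\sinh^2(\frac12\ln r)$ and $\psi(r)>r-2$. The right side of the last inequality equals $\psi(rt)+\psi(r/t)$. ■

The next statement is a standard variant of the set-pair inequality of Bollobás [4]; see Tuza [12].

**Proposition A.2.** *Let $(S_i,Z_i)$, $i=1,\dots,m$, be pairs of disjoint sets with $|S_i|+|Z_i|\le D$. If $S_i\cap Z_l\ne\emptyset$ whenever $i<l$, then $m\le2^D$.*

**Proof:** Choose a uniformly random subset of the ground set. The event that it contains $S_i$ and misses $Z_i$ has probability at least $2^{-D}$, and these $m$ events are mutually exclusive. ■

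**Proposition A.3 (Milnor [9]).** *A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $p$ has at most $p(2p-1)^{D-1}$ connected components.*
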